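# A deterministic (2.48 + ε)-approximation algorithm for k-means clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ points in $\Re^d$ and an integer $k$, the $k$-means problem asks for $k$ centers that minimize the sum of the squared distances from the points to their closest centers. Kanungo et al. proved that swapping centers gives a $(9+\varepsilon)$-approximation. The best published ratio known to us, when both $k$ and $d$ are part of the input, is $3+\ln 2+\varepsilon\approx 3.694$.

For every fixed $\varepsilon>0$ we give a deterministic polynomial-time $(2.48+\varepsilon)$-approximation algorithm, with centers allowed anywhere in $\Re^d$. If the centers must come from a prescribed finite set, we obtain $2.7+\varepsilon$. The algorithms perform local search on fractional clusterings, guided by a potential whose coefficients change as the search proceeds.

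*Keywords:* Clustering; $k$-means; Approximation algorithms; Local search; Linear programming

## 1. Introduction

Let $P$ be a set of $n$ *data points* in $\Re^d$. The *distortion* of a set of *centers* is the sum, over the data points, of the squared distance to the closest center. In *$k$-means clustering* we seek $k$ centers of least distortion. Approximation schemes exist when $k$ is fixed [14] and when $d$ is fixed [9,10]. In general the problem is APX-hard [4], and the question is which constant can be achieved.

Kanungo et al. [13] obtained $9+\varepsilon$ by exchanging a bounded number of centers at a time, and showed that 9 is the limit of that heuristic. Primal-dual methods then gave 6.357 [1], 6.13 [11] and 5.912 [8]. Charikar et al. reached 5.83 and later $4+\varepsilon$ by dual fitting [6], and Byrka et al. [5] matched the latter by randomized rounding. Most recently, Anand et al. [2] obtained $3+\ln2+\varepsilon$ with a randomized algorithm.

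In this paper we lower the ratio to $2.48+\varepsilon$, without randomization. The closest earlier work is that of Byrka et al. They start from a fractional solution and give each fractional center a list of neighbors of total mass 1. The center is discarded when a member of its list opens. Their analysis charges a point $\alpha$ times its remaining fractional cost, plus its distance cost for the mass it has lost. We take both the lists and this potential from them.

We add three ideas. First, a list is chosen according to its effect on the potential, and is compared with a list whose directions are balanced. Second, a new center can be moved toward the clusters it displaces, while the surviving clusters move to their new centroids. This is very profitable at first, but it harms points that have already lost mass. Third, we let the coefficients of the potential vary with time. This pays for the harm and lets us pass gradually from the second kind of move to the first.

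Several other tools are borrowed. Grouping fractional centers around a data point is standard in facility location [7]. The last rounding step is that of Krishnaswamy, Li and Sandeep [15]. The removal of a constant number of extra centers follows ideas of Awasthi, Blum and Sheffet [3] and of Li and Svensson [16]. We prove the versions that we need.

Section 2 states the results and analyzes the two kinds of moves. Section 3 combines them into a search, and Section 4 converts its output into $k$ centers.

## 2. The local search algorithm

For a finite set $C$ and a point $v$, let $\Delta(C,v)=\sum_{j\in C}|j-v|^2$. Write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. We use two standard facts [12,13].

**Lemma 2.1.** *Let $c$ be the centroid of $C$. Then $\Delta(C,v)=\Delta(C,c)+|C||c-v|^2$ for every $v$. For every integer $r\ge1$, some multiset of $r$ points of $C$ has its centroid within squared distance $\Delta(C,c)/(r|C|)$ of $c$.*

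Our results follow. Coordinates are rational, and $k$ and $d$ are part of the input.

**Theorem 2.1.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time $(2.7+\varepsilon)$-approximation algorithm for $k$-means with centers restricted to a given finite set of candidates in $\Re^d$.*

**Theorem 2.2.** *For every fixed $\varepsilon>0$ there is a deterministic polynomial-time $(2.48+\varepsilon)$-approximation algorithm for $k$-means with centers anywhere in $\Re^d$.*

We call these the *restricted* and *unrestricted* cases. In the unrestricted case we take as initial candidates the centroids of all multisets of $\lceil1/\varepsilon\rceil$ data points. By Lemma 2.1 they contain a $(1+\varepsilon)$-approximate solution. We assume that the optimum is positive and that $\varepsilon$ is small, and we prove the bounds with $O(\varepsilon)$ in place of $\varepsilon$.

A *state* consists of a nonempty set $S$ of open centers and a family of *clusters*. Cluster $i$ has a nonempty set $C_i\subseteq P$, a *site* $c_i$ and a *mass* $y_i>0$. Clusters that lose all their points or all their mass are discarded. The *size* of the state is $N=|S|+\sum_iy_i$.

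Write $i\ni j$ for $j\in C_i$, and put $r_{ij}=c_i-j$. For a data point $j$ define

$$x_j=\sum_{i\ni j}y_i,\qquad V_j=\sum_{i\ni j}y_i|r_{ij}|^2,\qquad M_j=\sum_{i\ni j}y_ir_{ij},\qquad f_j=\min_{s\in S}|j-s|^2 .$$

We always have $x_j\le1$. Call $j$ *active* if $x_j>0$, and then let $W_j=V_j-|M_j|^2/x_j\ge0$. The subscript $j$ is dropped when it is understood. Note that

$$\sum_{i,h\ni j}y_iy_h|c_i-c_h|^2=2xV-2|M|^2=2xW. \tag{1}$$

For coefficients $\alpha\ge2.48$ and $\psi\ge1$, the *potential* is

$$\Phi=\sum_{j\text{ active}}g_j+\sum_{j\text{ inactive}}f_j,\qquad g_j=\alpha V_j+\psi(1-x_j)f_j .$$

To obtain the first state, solve the usual linear program over the candidates $c$. It minimizes $\sum X_{cj}|c-j|^2$ subject to $\sum_cX_{cj}=1$, $0\le X_{cj}\le Y_c$ and $\sum_cY_c\le k$. Its value $Z$ is positive and is at most the distortion of any $k$ candidates. Decompose each vector $(X_{cj})_j$ into its level sets, which become clusters with site $c$, and open one arbitrary candidate. Then every $x_j=1$, so $\Phi=\alpha Z$, and $N\le k+1$.

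In the unrestricted case we *tidy* the state initially and after every change. We repeatedly move each site to the centroid of its cluster, and remove from all clusters any active point with $2.48V>xf$. Neither operation increases $\Phi$ or $N$. Afterwards the sites are centroids, and

$$V\le xf/2.48,\qquad |M|\le\sqrt{xV}\le x\sqrt{f/2.48}. \tag{2}$$

A *move* is a change of state. Each move comes with an explicit upper bound $\mathrm{est}$ on the change in $\Phi$, and an upper bound $J$ on the change in $N$. A *heuristic* assigns nonnegative weights to moves. We write $\langle\cdot\rangle$ for the weighted sum, or integral, over its moves.

Put $L=1+2/\varepsilon$. A heuristic is *regular* if its total weight is at most a fixed polynomial $\Omega$ in the input size, and

$$-L-1\le J\le1,\qquad \langle J_+\rangle\le(1+\varepsilon/2)\langle J_-\rangle,\qquad \langle \mathrm{est}_-\rangle\le5\Phi . \tag{3}$$

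A convex combination of regular heuristics is regular. No move will create a cluster or increase a mass.

### 2.1. The list heuristic

Our first heuristic opens centers only at sites, and it does not need the sites to be centroids.

**Lemma 2.2.** *Suppose $\alpha/\psi\ge7/3$. Put $\beta=\min(\alpha/\psi,\,2.7)$, $\sigma=2.238-\beta/5$ and $\gamma_{\rm L}=\alpha-(1+\sigma)\psi$. There is a regular heuristic with*

$$\langle\mathrm{est}\rangle\le\sum_{j\text{ active}}\Big[-\gamma_{\rm L}V-\psi\Big(\frac\sigma x-\frac5{12}-\frac{5x}8\Big)|M|^2-1.17\,\psi(1-x)W\Big].$$

The rest of this subsection proves the lemma. Assume for now that $\alpha=\beta\psi$.

A *list* for cluster $i$ consists of numbers $p_{ih}\in[0,1]$, one for each cluster $h$, and a number $p_{i0}\ge0$, such that $p_{i0}+\sum_hy_hp_{ih}=1$. Define the prices

$$\pi_{ih}=\sum_{j\in C_i\setminus C_h}\big(\min(f_j,|r_{hj}|^2)-\beta|r_{ij}|^2\big)+\sum_{j\in C_i\cap C_h}\big(|r_{hj}|^2-\beta|r_{ij}|^2\big)_+$$

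and $\pi_{i0}=\sum_{j\in C_i}(f_j-\beta|r_{ij}|^2)$. Each cluster takes the list that minimizes $p_{i0}\pi_{i0}+\sum_hy_hp_{ih}\pi_{ih}$, which is found by sorting. There are two kinds of moves.

*Dropping $i$* deletes cluster $i$. It has weight $p_{i0}$, estimate $\psi y_i\pi_{i0}$, and $J=-y_i$.

*Opening $h$* adds $c_h$ to $S$ and multiplies each $y_i$ by $1-p_{ih}$. It also removes each $j\in C_h$ from those clusters $i$ with $\beta|r_{ij}|^2\ge|r_{hj}|^2$. It has weight $y_h$ and estimate $\psi(\Gamma_h+\sum_iy_ip_{ih}\pi_{ih})$, where

$$\Gamma_h=-\sum_{j\in C_h}\Big[(1-x_j)(f_j-|r_{hj}|^2)_++\sum_{i\ni j}y_i(\beta|r_{ij}|^2-|r_{hj}|^2)_+\Big].$$

Here $J=1-m_h$, with $m_h=\sum_iy_ip_{ih}$.

If $m_h>L$ we *dilute* this move. We multiply the fractions $p_{ih}$ and the estimate by $L/m_h$, and the weight by $m_h/L$. The new estimate is valid because $\Gamma_h\le0$. Now $J=1-L$, and $\langle\mathrm{est}\rangle$ is unchanged.

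The weighted mass removed from cluster $i$ is exactly $y_i$. Hence $\langle J\rangle$ is at most the weight of the diluted moves, which is at most $\langle J_-\rangle/(L-1)$. The negative terms of the estimates have weighted sum at most $2\Phi$ in absolute value. The total weight is at most $k+k^2$ plus the number of clusters. So the heuristic is regular.

If $\alpha>\beta\psi$, the potential has the further term $(\alpha-\beta\psi)\sum V_j$. Crediting its decrease under the mass removals adds $-(\alpha-\beta\psi)\sum V_j$ to $\langle\mathrm{est}\rangle$, as the lemma requires. It remains to bound $\langle\mathrm{est}\rangle$ when $\alpha=\beta\psi$. Since the chosen lists are cheapest, we may analyze any other lists.

**Balanced lists.** Let

$$\chi(p)=1-\tfrac p2,\qquad B(p)=1+\tfrac34p^2,\qquad \nu(p)=\chi(p)-\tfrac56 .$$

For all vectors $r$ and $u$,

$$|r+u|^2\le\tfrac43|r|^2+B|u|^2+2\chi\,r\cdot u. \tag{4}$$

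Fix $i$ and a list. Item $h$ has vector $u=c_h-c_i$, *listed mass* $y_hp_{ih}$ and *unlisted mass* $y_h(1-p_{ih})$. Its values of $B,\chi,\nu$ are taken at $p=p_{ih}$. Item 0 has listed mass $p_{i0}$, vector $u=s-c_i$ for a fixed $s\in S$, and $B=\chi=1$.

Let $v$ be the sum of $\chi u$ over the listed mass. Give each item the *score* $B|u|^2+\frac{12}5\chi\,v\cdot u$. The scores depend continuously on the list. By Kakutani's fixed point theorem, some list has minimum total score with respect to its own scores. We analyze this list. In it, no listed mass has a larger score than any unlisted mass.

Fix $j\in C_i$ and put $r=r_{ij}$. Call the items $h\ni j$ *own* items, and the others, including item 0, *foreign*. For an own item write $r'=r_{hj}=r+u$. Let $o$ and $\bar o=x-o$ be the listed and unlisted own masses. The listed foreign mass is $1-o$.

Let $T_{ij}$ be the sum of $\min(f,|r+u|^2)$ over the listed foreign mass. Collecting terms, the contribution of $j$ to $\langle\mathrm{est}\rangle/\psi$ is at most

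$$(1-\beta)V-x(1-x)f+\sum_{i\ni j}y_i\Big[T_{ij}-\sum_{h\ni j}y_h(1-p)\big(\beta|r|^2+(|r'|^2-\beta|r|^2)_+\big)\Big]. \tag{5}$$

To bound $T_{ij}$, put $a=\bar o/(1-o)$, with $a=1$ if $o=1$. Then $(1-a)(1-o)=1-x$. Bound the minimum by $(1-a)f+a|r+u|^2$ and apply (4). The foreign mass scaled by $a$ equals $\bar o$, so its total score is at most that of the unlisted own mass.

Let $q=\chi u+\frac56r=\frac56r'+\nu u$. Let $q_1$ and $q_2$ be the sums of $q$ over the listed and the unlisted own mass. Using $\bar o+ao=a$, the preceding steps give

$$T_{ij}\le(1-x)f+\sum_{h\ni j}y_h\Big[(1-p)\big(\tfrac43|r|^2+B|u|^2\big)-2p\chi\,r\cdot u\Big]+E,$$

$$E=\tfrac{12}5\big(v\cdot(q_2+aq_1)-a|v|^2\big)+2(1-a)\,r\cdot\big(q_1-\tfrac56o\,r\big).$$

Complete the squares in $v$ and $r$, reading $0/0$ as 0. This gives

$$E\le\frac35\Big(\frac{|q_2+aq_1|^2}{a}+\frac{(1-a)|q_1|^2}{o}\Big)=\frac35\Big(|q_1+q_2|^2+(1-x)\Big(\frac{|q_1|^2}{o}+\frac{|q_2|^2}{\bar o}\Big)\Big).$$

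By Cauchy–Schwarz, the last two fractions sum to at most $\sum_{h\ni j}y_h|q|^2$. Substitute $q=\frac56r'+\nu u$. Then use $|\sum y_h\nu u|^2\le x\sum y_h\nu^2|u|^2$ and $\nu M\cdot u\le\frac58|M|^2+\frac25\nu^2|u|^2$. We obtain

$$E\le\tfrac5{12}\big(|M|^2+(1-x)V\big)+\tfrac58x|M|^2+\sum_{h\ni j}y_h\big(\nu^2|u|^2+(1-x)\nu\,r'\cdot u\big).$$

Therefore (5) is at most

$$(1-\beta)V+\tfrac5{12}x\big(|M|^2+(1-x)V\big)+\tfrac58x^2|M|^2+\sum_{i,h\ni j}y_iy_h\,\Theta(p_{ih},r_{ij},r_{hj}), \tag{6}$$

where, with $u=r'-r$,

$$\begin{aligned}\Theta(p,r,r')={}&(1-p)\big[B|u|^2-(\beta-\tfrac43)|r|^2-(|r'|^2-\beta|r|^2)_+\big]\\&-p(2-p)\,r\cdot u+\nu^2|u|^2+(1-x)\nu\,r'\cdot u .\end{aligned}$$

We bound the two orders of each pair together.

**Lemma 2.3.** *For $7/3\le\beta\le2.7$ and $p,p',x\in[0,1]$,*

$$\Theta(p,r,r')+\Theta(p',r',r)\le\big(\sigma+0.103(1-x)\big)|u|^2 .$$

**Proof.** The case $u=0$ is immediate, so scale to $|u|=1$. Put $b=-r\cdot u$. Then $r'\cdot u=1-b$, $|r'|^2-|r|^2=1-2b$ and $|r|^2\ge b^2\ge b-\frac14$. The positive part in $\Theta$ is at least 0, and at least $\vartheta=(\beta-\frac43)/(\beta-1)$ times its argument. Hence $\Theta(p,r,r')\le H(p,b)$, where

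$$H(p,b)=(1-p)\big(B-\max\{(\beta-\tfrac43)(b-\tfrac14),\ \vartheta(1-2b)\}\big)+p(2-p)b+\nu^2+(1-x)\nu(1-b).$$

Likewise $\Theta(p',r',r)\le H(p',1-b)$.

Let $z=1/(\beta+1)$. As a function of $b$, $H$ is piecewise linear, with one breakpoint $b_0=\frac14+\frac z2\in[0.385,0.4]$. To the right of $b_0$ its slope is at most $1+(1-x)/3$. To the left its slope exceeds that number by

$$(1-p)\big(2\vartheta-(1-p)-(1-x)/2\big),$$

which is nonnegative because $\vartheta\ge3/4$. So $H(p,b)+H(p',1-b)$ is largest at $b=b_0$ or $b=1-b_0$. By symmetry take $b=1-b_0$.

First omit the terms containing $1-x$. Then

$$H(p',b_0)=\tfrac{19}{36}+\tfrac76z-p'\Big(\tfrac{1+z}6-(1-b_0)p'+\tfrac34p'^2\Big)\le\tfrac{19}{36}+\tfrac76z,$$

since the quadratic has negative discriminant. Adding $H(p,1-b_0)$ gives at most

$$F(p)=\tfrac{49}{18}-\tfrac\beta2+\Big(\tfrac\beta2-\tfrac56+\tfrac z6\Big)p+\Big(\tfrac14+\tfrac z2\Big)p^2-\tfrac34p^3 .$$

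For fixed $p$, the difference $F(p)-\sigma$ is convex in $\beta$. It therefore suffices to examine this cubic at the two extreme values of $\beta$.

| $\beta$ | $\max_{[0,1]}F$ | $\max_{[0,1/3]}F$ | $\sigma$ |
|---|---|---|---|
| $7/3$ | $<1.769$ | $1.7$ | $>1.771$ |
| $2.7$ | $<1.697$ | $<1.575$ | $1.698$ |

Thus $F\le\sigma$ on $[0,1]$, and $F\le\sigma-\frac1{15}$ on $[0,\frac13]$.

The omitted term $(1-x)\nu(p)b_0$ is positive only when $p<\frac13$, and it is at most $\frac1{15}$. The other omitted term is $(1-x)\nu(p')(1-b_0)\le0.103(1-x)$. □

By (1), the last sum in (6) is at most $(\sigma+0.103(1-x))xW$. Now substitute

$$xW=V-\frac{|M|^2}x-(1-x)W,\qquad x\big(|M|^2+(1-x)V\big)=|M|^2+x(1-x)W .$$

Since $x^2\le x$ and $\sigma-0.103-\frac5{12}>1.17$, Lemma 2.2 follows.

### 2.2. The pivot heuristic

The second heuristic applies to the unrestricted case.

**Lemma 2.4.** *Suppose every site is the centroid of its cluster. Put $\bar\alpha=\max(\alpha,2.2\psi)$ and*

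$$\gamma_{\rm P}=2\alpha-\tfrac{\bar\alpha}2-1.2-1.95\psi,\qquad Q_1=\alpha-\tfrac{\bar\alpha}2+\tfrac\psi{15},\qquad Q_2=\tfrac{29}{15}\psi-\tfrac{\bar\alpha}2 .$$

*There is a regular heuristic with*

$$\langle\mathrm{est}\rangle\le\sum_{j\text{ active}}\Big[-\gamma_{\rm P}V+Q_1(1-x)V-Q_2|M|^2+2\psi(1-x)|M|\sqrt f\,\Big].$$

Let $\theta_{ih}=|C_i\cap C_h|/|C_i|$ and $\varphi(U)=(1-U)^2$. For $U\in[0,1]$ define

$$K_h(U)=\Big\{i:\ |C_i|<|C_h|,\ U>\frac{1-\theta_{ih}}{1-\theta_{hi}}\Big\},\qquad m_h(U)=\sum_{i\in K_h(U)}y_i(1-\theta_{hi}).$$

There are three kinds of moves. In each, $J$ is the number of centers opened minus the mass explicitly removed.

A *pivot move* is given by a cluster $h$, a point $l\in C_h$ and a number $U$, and has weight $y_h\,dU/|C_h|$. It opens $c=c_h+\varphi(U)(l-c_h)$ and removes the points of $C_h$ from all clusters. It deletes each cluster $i\ni l$ with $U|C_i|\le|C_h|$. If $m_h(U)\le L$, it also deletes the clusters of $K_h(U)$. Finally, it moves the surviving sites to their new centroids. Its estimate is

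$$\sum_{j\in C_h}\big(|j-c|^2-g_j\big)+\sum_{i\text{ deleted}}y_i\sum_{j\in C_i\setminus C_h}\big(\psi|j-c|^2-\alpha|r_{ij}|^2\big)-\alpha\sum_{i\text{ not deleted}}y_iG_{ih}.$$

Here $G_{ih}$ is the decrease in $\Delta(C_i\setminus C_h,\cdot)$ when $c_i$ is replaced by the centroid of that set.

If $m_h(U)>L$ there is also a *diluted move*, of weight $y_hm_h(U)\,dU/L$. It opens $c_h$ and removes the fraction $(1-\theta_{hi})L/m_h(U)$ of the mass of each $i\in K_h(U)$. Each unit of mass removed from $i$ contributes $\psi\Delta(C_i,c_h)-\alpha\Delta(C_i,c_i)$ to its estimate.

*Dropping $i$* has weight $|C_i|^{-1}\sum_{l\in C_i}(1-x_l)$ and estimate $y_i\sum_{j\in C_i}(\psi f_j-\alpha|r_{ij}|^2)$.

Let $p_{ih}$ now denote the probability, for uniform $l$ and $U$, that the pivot move at $h$ deletes $i$. If $|C_i|\ge|C_h|$, then $p_{ih}=\theta_{ih}$. Otherwise $p_{ih}\le\theta_{ih}$, and the diluted moves remove exactly the missing weighted mass $y_iy_h(\theta_{ih}-p_{ih})$. Since $\sum_hy_h\theta_{ih}$ is the average of $x_l$ over $C_i$, the three kinds of moves together remove weighted mass $y_i$ from $i$.

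As in Section 2.1, this gives the second condition in (3) and the bound on the total weight. A pivot move deletes mass at most $x_l+L+\sum_iy_i\theta_{hi}\le L+2$, which gives the first condition. For the third, considering $\theta_{ih}\le\frac12$ and $\theta_{ih}>\frac12$ separately shows that

$$G_{ih}\le\Delta(C_i\cap C_h,c_i)+2\theta_{ih}\Delta(C_i,c_i).$$

These terms therefore contribute at most $3\Phi$ to $\langle\mathrm{est}_-\rangle$, and the others at most $2\Phi$. So the heuristic is regular.

We now bound $\langle\mathrm{est}\rangle$. By Lemma 2.1 and $\int_0^1\varphi^2=\frac15$, the first sums in the pivot estimates contribute

$$\sum_j\big[\tfrac65V-\alpha xV-\psi x(1-x)f\big]. \tag{7}$$

Next fix an ordered pair $(i,h)$ with $O=C_i\cap C_h\ne\emptyset$. Let $\mu$ be the centroid of $O$, and put

$$a=\mu-c_i,\quad b=\mu-c_h,\quad \omega=\frac{\Delta(O,\mu)}{|O|},\quad\lambda=\frac{|C_i|}{|C_h|},\quad\theta=\theta_{ih},\quad p=p_{ih}.$$

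We compute the contribution of cluster $i$ to the moves at $h$, divided by $y_iy_h$. If the new center were always $c_h$, it would be

$$\theta(\psi-\alpha)\Delta(C_i,c_i)+\psi|O||c_i-c_h|^2+p|O|\big((\alpha-\psi)\omega+\alpha|a|^2-\psi|b|^2\big)-(1-p)\alpha G_{ih}. \tag{8}$$

If $\theta=1$ then $a=0$. Otherwise $G_{ih}=|O||a|^2\theta/(1-\theta)$. As $p\le\theta$, the last term of (8) pays for the term in $|a|^2$.

To account for the displacement of $c$, let $I$ be the set of $U$ with $i\in K_h(U)$ and $m_h(U)\le L$. Then $I\subseteq(1-\theta,1]$. Let $I'=[0,\min(1,1/\lambda)]\setminus I$.

For $U\in I$, cluster $i$ is deleted for every $l$, and $l-c_h$ has mean zero. The displacement therefore adds at most

$$\psi\,|C_i\setminus O|\,\frac{\theta^5}5\,\frac{\Delta(C_h,c_h)}{|C_h|}\le\frac{\psi|O|}{60}\,\frac{\Delta(C_h,c_h)}{|C_h|},$$

because $(1-\theta)\theta^4\le\frac1{12}$. Over all pairs, these terms have weighted sum at most $\frac\psi{60}\sum_jV$.

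For $U\in I'$, cluster $i$ is deleted exactly when $l\in O$. We have $\sum_{j\in C_i\setminus O}(j-c_h)=|C_i|((1-\theta)b-a)$. So the displacement adds

$$\psi|O|\lambda\int_{I'}\Big[\varphi^2(1-\theta)(\omega+|b|^2)-2\varphi\,b\cdot\big((1-\theta)b-a\big)\Big]dU .$$

Put $g=2\varphi-\varphi^2$ and $q=\bar\alpha/\psi-1\ge\frac65$. Note that $p=|I|+\lambda\theta|I'|$ and $\lambda|I'|\le1$. Hence this integral term and the last two terms of (8) sum to at most $\psi|O|R_{ih}$, where

$$R_{ih}=q\omega-\Big(|I|+\lambda\int_{I'}\big(\theta+(1-\theta)g\big)\Big)|b|^2+2\lambda\Big(\int_{I'}\varphi\Big)a\cdot b .$$

**Lemma 2.5.** $R_{ih}+R_{hi}\le2q\omega+\frac1{30}(|a|^2+|b|^2)+\frac73\,a\cdot b$.

**Proof.** By symmetry assume $\rho=|C_h|/|C_i|\le1$. Write $\eta=\theta_{hi}$, so that $\theta_{ih}=\rho\eta$. For the pair $(i,h)$ the set $I$ is empty and $I'=[0,\rho]$. The averages of $\varphi$ and $g$ over $[0,\rho]$ are

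$$\bar\varphi=1-\rho+\tfrac13\rho^2,\qquad \bar g=1-\tfrac43\rho^2+\rho^3-\tfrac15\rho^4\in[\tfrac7{15},1].$$

For the pair $(h,i)$ put $\iota=\int_I\varphi$. Then $\iota\le|I|$ and $\iota\le\eta/3$.

In $R_{ih}+R_{hi}$, the coefficient of $2a\cdot b$ is $\bar\varphi+\rho(\frac13-\iota)$. The coefficient of $-|b|^2$ is

$$\bar g+\rho\eta(1-\bar g)\ge\bar g+3\rho\iota(1-\bar g).$$

The coefficient of $-|a|^2$ is at least

$$\rho\big(\tfrac7{15}+\tfrac8{15}\eta\big)+(1-\rho)|I|\ge\tfrac7{15}\rho+\big(1+\tfrac35\rho\big)\iota .$$

Put $X=\bar g+\frac1{30}$, $Y=(1+14\rho)/30$ and $D=(1+4\rho-2\rho^2)/6$. The claim says that a quadratic form in $a$ and $b$ is nonnegative, and it follows from

$$\big(X+3\rho\iota(1-\bar g)\big)\big(Y+(1+\tfrac35\rho)\iota\big)\ge(D+\rho\iota)^2 .$$

For the terms without $\iota$, expansion gives

$$900(XY-D^2)=(1-\rho)^2(6+246\rho+146\rho^2-84\rho^3)\ge0 .$$

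Since $Y\ge\rho/2$, the coefficient of $\iota$ on the left is at least $(\bar g+\frac1{30})(1+\frac35\rho)+\frac32\rho^2(1-\bar g)$. This increases with $\bar g$, so it is at least

$$\tfrac12+\tfrac3{10}\rho+\tfrac45\rho^2\ge\rho+\tfrac13\rho^2\ge2D\rho+\rho^2\iota,$$

using $D\le\frac12$ and $\iota\le\frac13$. □

Let $e=(q-\frac65)/2\ge0$. Adding $e|a+b|^2$ to the bound of Lemma 2.5 turns it into

$$\big(\tfrac1{30}+e\big)\big(2\omega+|a|^2+|b|^2\big)+2\big(\tfrac76+e\big)(\omega+a\cdot b).$$

Now $|O|(\omega+|a|^2)=\sum_{j\in O}|r_{ij}|^2$ and $|O|(\omega+a\cdot b)=\sum_{j\in O}r_{ij}\cdot r_{hj}$. Consequently

$$\psi\sum_{i,h}y_iy_h|O|R_{ih}\le\sum_j\Big[\big(\tfrac{\bar\alpha}2-\tfrac{16}{15}\psi\big)xV+\big(\tfrac{\bar\alpha}2+\tfrac\psi{15}\big)|M|^2\Big]. \tag{9}$$

Finally consider the drops. Let $s_l$ be the open center closest to $l$. In the part of the weight that comes from $l$, use

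$$\sum_{j\in C_i}f_j\le\Delta(C_i,c_i)+|C_i||c_i-s_l|^2 .$$

By (1), the drops and the first two terms of (8) then contribute at most

$$\sum_j\Big[(\psi-\alpha)V+2\psi(xV-|M|^2)+\psi(1-x)\big(V+2|M|\sqrt f+xf\big)\Big]. \tag{10}$$

Adding (7), (9), (10) and $\frac\psi{60}\sum_jV$ proves Lemma 2.4.

## 3. Combining the heuristics

We now let $\alpha$ and $\psi$ depend on a time $t$. At each time we use $w$ times the pivot heuristic plus $1-w$ times the list heuristic. A dot denotes the right derivative with respect to $t$, with the state held fixed.

The unrestricted case uses the six phases below. The restricted case uses only Phase 6.

| Phase | $w$ | Length | $\alpha$ | $\psi$ |
|---|---|---|---|---|
| 1 | 1 | 0.11 | 2.48 → 2.497 | 1.23 → 1.135 |
| 2 | 1 | 0.11 | 2.497 → 2.547 | 1.135 → 1.04 |
| 3 | 0.45 | 0.265 | 2.547 → 2.586 | 1.04 → 1.016 |
| 4 | 0.3 | 0.43 | 2.586 → 2.639 | 1.016 → 1.004 |
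| 5 | 0.15 | 0.74 | 2.639 → 2.7 | 1.004 → 1 |
| 6 | 0 | 48650 | 2.7 → 100 | 1 |

In each phase $\psi$ is linear, and we write $\kappa=-\dot\psi$. Put $\gamma=w\gamma_{\rm P}+(1-w)\gamma_{\rm L}$. We choose $\alpha$ so that $\dot\alpha\le\gamma$. In Phase 6 it is linear, with $\dot\alpha=0.002\le\alpha-2.698=\gamma$.

In the other phases $\gamma=\lambda\alpha-1.2w-\mu\psi$. Here $(\lambda,\mu)=(2,\,3.05)$ in Phase 1, where $\alpha\le2.2\psi$. In Phases 2–5, where $\alpha\ge2.2\psi$, we have $(\lambda,\mu)=(1.2+0.3w,\ 3.238-1.288w)$.

Let $\alpha_0$ and $\gamma_0$ be the values at the start of a phase. In all five phases $\gamma_0>0$. After time $\tau$ in the phase, let $\alpha$ be the smaller of its tabulated final value and

$$\alpha_0+\gamma_0\tau+(\lambda\gamma_0+\mu\kappa)\big(\tau^2/2+\lambda\tau^3/6\big).$$

Differentiation shows that $\dot\alpha\le\gamma$. At the ends of the five phases this cubic exceeds 2.4981, 2.5474, 2.5867, 2.6396 and 2.7024, respectively. So the tabulated values are reached.

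**Lemma 3.1.** *At every time, $\dot\Phi+\langle\mathrm{est}\rangle\le0$ for every state, provided that it is tidy in the unrestricted case.*

**Proof.** An active point contributes $\dot\alpha V-\kappa(1-x)f$ to $\dot\Phi$. The first term is covered by $-\gamma V$. We show that the remaining terms from Lemmas 2.2 and 2.4 total at most $\kappa(1-x)f$. In Phase 6 they are nonpositive.

In Phases 1 and 2 we have $\kappa>\kappa_0=0.863$. Use the inequality

$$Q_2|M|^2\ge2\sqrt{\kappa_0Q_2}\,(1-x)|M|\sqrt f-\kappa_0(1-x)^2f .$$

It then suffices that $Q_1V+2(\psi-\sqrt{\kappa_0Q_2})|M|\sqrt f\le\kappa_0xf$. Both coefficients on the left are positive. By (2), it is enough that

$$\frac{Q_1}{2.48}+\frac{2(\psi-\sqrt{\kappa_0Q_2})}{\sqrt{2.48}}\le0.863 .$$

Within each phase the left side is increasing in $\alpha$ and convex in $\psi$. At $(\alpha,\psi)=(2.497,1.23)$, $(2.497,1.135)$, $(2.547,1.135)$ and $(2.547,1.04)$, it is below 0.8621, 0.829, 0.854 and 0.850, respectively.

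In Phases 3–5 we have $\beta=\alpha/\psi$. Put $Q=\beta/2+1/15<1.42$. Substituting $V=W+|M|^2/x$, the remaining terms equal $\psi$ times

$$\big(wQ-1.17(1-w)\big)(1-x)W-\Lambda|M|^2+2w(1-x)|M|\sqrt f .$$

Here $\Lambda=(1-x)A_1/x+A_2+(1-x)A_3$, with

$$A_1=(1-w)\sigma-wQ,\qquad A_2=A_1+2w-\tfrac{25}{24}(1-w),\qquad A_3=\tfrac58(1-w).$$

The coefficient of $W$ is nonpositive, because $w\le0.45$. The numbers $A_1$ and $A_2$ are positive and decrease with $\beta$. By Cauchy–Schwarz,

$$\Lambda\ge(1-x)\Lambda_0,\qquad\Lambda_0=\big(\sqrt{A_1}+\sqrt{A_2}\big)^2+A_3 .$$

Maximizing over $|M|$, it suffices that $\kappa\ge\psi w^2/\Lambda_0$. This is verified in the following table.

| Phase | $\beta\le$ | $\Lambda_0\ge$ | $\psi w^2/\Lambda_0\le$ | $\kappa\ge$ |
|---|---|---|---|---|
| 3 | 2.5453 | 2.337 | 0.0902 | 0.0905 |
| 4 | 2.6285 | 3.31 | 0.0277 | 0.0279 |
| 5 | 2.7 | 4.189 | 0.005393 | 0.005405 |

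□

To control the size of the state we add a penalty $\Pi=\varepsilon Z\exp(\eta(N-k-1))$. Choose the constant $\eta>0$ so small that

$$(e^\eta-1)\Big(1+\frac\varepsilon2\Big)\le(1+\varepsilon)\,\frac{1-e^{-\eta(L+1)}}{L+1}. \tag{11}$$

The search divides the phases into time steps of length at most $\varepsilon$. At the start of each step it repeatedly performs a move of the current heuristic satisfying

$$\mathrm{est}+\Pi\,(e^{\eta J}-1)<-\varepsilon Z/\Omega .$$

When there is no such move the state is *stable*, and time advances by one step.

**Lemma 3.2.** *The search runs in polynomial time. It ends with $N\le k+O_\varepsilon(1)$ and $\Phi\le(\alpha_*+O(\varepsilon))Z$, where $\alpha_*$ is the initial value of $\alpha$.*

**Proof.** Consider a stable state. Multiply by $1+\varepsilon$ the weight of each move with $J<0$. By convexity of the exponential, (3) and (11), the resulting weighted sum of $e^{\eta J}-1$ is nonpositive. Summing the stability condition with these weights and applying Lemma 3.1 gives

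$$-2\varepsilon Z\le\langle\mathrm{est}\rangle+\varepsilon\langle\mathrm{est}_+\rangle=(1+\varepsilon)\langle\mathrm{est}\rangle+\varepsilon\langle\mathrm{est}_-\rangle\le-(1+\varepsilon)\dot\Phi+5\varepsilon\Phi .$$

Thus $\dot\Phi\le2\varepsilon Z+5\varepsilon\Phi$.

Within a phase, $\psi$ is linear and $\alpha(t+\tau)\le\alpha(t)+\tau\dot\alpha(t)+O(\tau^2)$. So a time step of length $\tau\le\varepsilon$ raises $\Phi$ by at most $O(\varepsilon\tau(Z+\Phi))$. Moves only decrease $\Phi+\Pi$, and the total time is an absolute constant. Hence $\Phi+\Pi\le(\alpha_*+O(\varepsilon))Z$ throughout. In particular $\Pi\le3Z$, and so $N\le k+1+\eta^{-1}\ln(3/\varepsilon)$.

Each move lowers $\Phi+\Pi$ by at least $\varepsilon Z/\Omega$, so there are $O(\Omega/\varepsilon)$ moves. To find one, enumerate the list moves, the drops and the pairs $(h,l)$. For each pair, the range of $U$ splits into polynomially many intervals on which the removed masses are constant. On each interval the pivot estimate is a quadratic in $\varphi(U)$, which we minimize over the closure of the interval.

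To keep numbers short, we round masses down, and compute $\varphi(U)$ and the exponentials, to polynomially many bits. Sites are always candidates or centroids of data points. The error per move can thus be made negligible compared with $\varepsilon Z/\Omega$. □

## 4. Reduction to k centers

The search ends with $\alpha=100$ and $\psi=1$. This leaves enough room to round the remaining clusters by the method of [15].

**Lemma 4.1.** *In polynomial time we can add at most $\lceil\sum_iy_i\rceil$ sites to $S$ so that the distortion is at most $\sum_{j\in P}(100V_j+(1-x_j)f_j)$.*

**Proof.** Round each nonzero $|r_{ij}|$ up to a power of two, and call the result $d_{ij}$, with $d_{ij}=0$ if $r_{ij}=0$. Start with $B_j=\{i:i\ni j\}$, $\phi_j=f_j$ and an empty family $\mathcal F$. Consider the linear program

$$\min\ \sum_j\Big[\sum_{i\in B_j}25d_{ij}^2Y_i+(1-Y(B_j))\phi_j\Big]$$

with constraints $0\le Y_i\le1$, $\sum_iY_i\le\lceil\sum_iy_i\rceil$, $Y(B_j)\le1$ for all $j$, and $Y(F)=1$ for all $F\in\mathcal F$. Taking $Y=y$ shows that its value is at most the claimed bound.

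Find an optimal vertex. If $Y(B_j)=1$ for some $j$, let $R=\max_{i\in B_j}d_{ij}$ and do the following.

1. If $B_j$ meets no member of $\mathcal F$ of radius at most $R$, delete the members that it meets. Then insert a copy of $B_j$, with *radius* $R$ and *owner* $j$.
2. In either case, set $\phi_j=25R^2$ and remove from $B_j$ all $i$ with $d_{ij}=R$.

The current solution remains feasible and keeps its value. Solve the program again and repeat.

Some $B_j$ shrinks in each round, so we reach a vertex at which no constraint $Y(B_j)\le1$ is tight. The members of $\mathcal F$ are disjoint. The remaining constraints are therefore laminar, and the vertex is integral. Open the sites with $Y_i=1$. Every $Y(B_j)$ is now 0, so the value is $\sum_j\phi_j$.

Any set ever inserted with radius $R$ has an open site within $3R$ of its owner. This is clear if the set survives. Otherwise it was deleted by an intersecting set of radius $R'\le R/2$, and induction gives the bound $R+R'+3R'\le3R$.

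When $\phi_j$ was last set to $25R^2$, the set $B_j$ was inserted or met a member of radius at most $R$. So $j$ is within $5R$ of an open site. Hence every point costs at most $\phi_j$. □

By Lemmas 3.2 and 4.1, for any $k$ we can find at most $k+\ell$ centers of distortion at most $(\alpha_*+O(\varepsilon))\mathrm{OPT}_k$. Here $\mathrm{OPT}_k$ is the optimum with $k$ centers, and the positive integer $\ell$ depends only on $\varepsilon$. It remains to remove the $\ell$ extra centers.

**Lemma 4.2.** *Fix $\xi\in(0,1]$. If $k\ge2$ and $\mathrm{OPT}_{k-1}>(1+\xi)\mathrm{OPT}_k$, then $k$ centers of distortion at most $(1+O(\varepsilon))\mathrm{OPT}_k$ can be found deterministically in polynomial time.*

**Proof.** For an optimal center $o$, let $P_o$ be the set of points it serves. Let $D_o$ be its distance to the closest other optimal center, and put $X_o=|P_o|D_o^2$. Deleting $o$ raises the distortion by at most $X_o+2\sqrt{X_o\mathrm{OPT}_k}$. Hence $X_o\ge\xi^2\mathrm{OPT}_k/9$.

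Compute a set $T$ of at most $k+\ell$ centers with distortion at most $3\,\mathrm{OPT}_k$. Call $o$ *missed* if $T$ has no point within $\varepsilon D_o$ of it. In that case $\varepsilon^2X_o$ is at most twice the sum of the costs of $P_o$ in the two solutions. So at most $72/(\varepsilon\xi)^2$ centers are missed.

Each missed $o$ is within $\varepsilon D_o$ of a point from a fixed set of polynomial size. In the restricted case take $o$ itself. In the unrestricted case, Lemma 2.1 supplies a centroid of $\lceil9/(\varepsilon\xi)^2\rceil$ data points.

The balls of radius $\varepsilon D_o$ around the optimal centers are disjoint. Therefore a bounded number of deletions and insertions turns $T$ into a set $\{t_o\}$ of exactly $k$ points with $|t_o-o|\le\varepsilon D_o$. We try all such modifications, apply the following step to each, and keep the best result.

Let $d_o$ be the distance from $t_o$ to the closest other point of the set. Then $|d_o-D_o|\le2\varepsilon D_o$. Let $K_o$ consist of the data points within $d_o/4$ of $t_o$. For $\varepsilon\le1/30$ we have $K_o\subseteq P_o$.

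Replace $t_o$ by an allowed center $z_o$ that minimizes $\Delta(K_o,\cdot)$ within distance $2\varepsilon d_o$ of $t_o$. In the unrestricted case this is a projection onto a ball, computed to sufficient precision. Since $o$ is one of the choices, $\Delta(K_o,z_o)\le\Delta(K_o,o)$.

Every $j\in P_o\setminus K_o$ has $|j-o|\ge D_o/5$, whereas $|z_o-o|\le4\varepsilon D_o$. So $|j-z_o|\le(1+20\varepsilon)|j-o|$. Summing over the points proves the lemma. □

We can now finish both theorems. If $k\le\ell+1$, try all sets of at most $k$ candidates. Otherwise put $\xi=\varepsilon/\ell$.

Suppose that $\mathrm{OPT}_{k'-1}\le(1+\xi)\mathrm{OPT}_{k'}$ for all $k'$ with $k-\ell<k'\le k$. Then $\mathrm{OPT}_{k-\ell}\le e^\varepsilon\mathrm{OPT}_k$, and we run the search and the rounding with $k-\ell$ in place of $k$. If not, the largest $k'$ that violates the inequality has $\mathrm{OPT}_{k'}\le e^\varepsilon\mathrm{OPT}_k$, and Lemma 4.2 applies to it.

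The algorithm tries all of these possibilities and returns the best solution with at most $k$ centers. Its ratio is $\alpha_*+O(\varepsilon)$, where $\alpha_*=2.7$ in the restricted case and $\alpha_*=2.48$ in the unrestricted case. This proves Theorems 2.1 and 2.2.

## 5. Conclusions

Local search on fractional clusterings approximates Euclidean $k$-means deterministically within $2.48+\varepsilon$, and within $2.7+\varepsilon$ when the candidates are prescribed. The degree of the polynomial running time depends heavily on $\varepsilon$, and we make no claim of practicality.

We have no example showing that either ratio is tight. When all $x_j=1$ and $\psi=1$, the bound of Lemma 2.4 is already nonpositive at $\alpha=2.125$. The gap between this and 2.48 comes from points that have lost part of their mass, and a better treatment of them would lower the ratio. It would also be interesting to know whether the pivot moves, applied to a cheaply computed fractional clustering, are useful in practice.
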